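# A short proof that stacking is asymptotically no worse than its components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke showed that a stack of fixed orthonormal regression functions has, in the limit, an integrated mean-squared error no larger than that of any one of them. We derive this from one quadratic inequality and one variance calculation, without solving for the stacking weights or showing that they converge. The proof covers every set of permitted weights that includes the component being compared, whether or not the set is convex or bounded. We make explicit two conventions that the original statement leaves tacit: the design points reproduce Lebesgue integrals in the limit, and expectations are over the responses with the design held fixed. Examples show that neither these conventions nor the condition on the weights can simply be omitted.

**KEYWORDS**

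basic inequality, integrated mean-squared error, model average, stacking

## 1 | INTRODUCTION

An analyst with several interpretable regression models can either choose one or combine them. Stacking, due to Wolpert [13] and developed for regression by Breiman [2], combines them with weights fitted to the data. The combination is harder to interpret than its parts, so one would like to know that it predicts at least as well. Le and Clarke [7, Theorem 2.1] give this assurance for orthonormal components. We call their result the stacking theorem. It is the general theoretical result on which they base their case for giving up some interpretability.

Their proof starts by locating the weights. It invokes an extension of a consistency theorem from Le and Clarke [6], approximates the true function in a second basis, and expands the two prediction errors into six terms that are matched or sent to zero. Two of these terms involve moments of the weights, so the convergence in probability that is quoted must also be strengthened. The later study of six model averages in Le and Clarke [8] again pairs the comparison of errors with a consistency result.

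There are other routes to conclusions of this kind. For unconstrained weights one can solve the normal equations and compute the bias and variance of the solution; see, for example, Hsu et al. [4]. This is short, but it does not apply to the nonnegative or convex weights usual in stacking. Projection arguments such as those in Bellec [1] allow convex constraints, but they measure error at the design points. The oracle inequalities of van der Laan et al. [12] and Hasson et al. [3] allow fitted components, at the price of discretization, concentration inequalities and boundedness assumptions.

Our point is that the weights do not have to be located. Any weights that fit the data as well as a given component lie in an explicit ball, and that fact alone bounds their prediction error. The first step, comparing the least-squares criterion at its minimizer and at a competitor, is the familiar "basic inequality"; see van de Geer [11] and Rigollet and Hütter [10, Theorem 3.3]. Our design condition is a version of the tail-product condition of Jennrich [5]. What we add is the observation that these two ingredients give the stacking theorem directly, in expectation, for constrained and unconstrained weights at once.

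Section 2 contains the statement and its complete proof. Section 3 reads off the exact limiting error and treats nonuniform designs. Section 4 gives examples that mark the limits of the result, and Section 5 discusses its scope.

## 2 | THE STACKING THEOREM

### 2.1 | Defining the predictor

Let $\Omega\subseteq\mathbb R^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega,dx)$, and $|\cdot|$ for the Euclidean norm. The data are

$$Y_i=f_T(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $f_T\in L^2$ and the errors are independent with mean zero and variance $\sigma^2<\infty$. The design points may depend on $n$. The expectation $E$, written $E_Y$ in [7], is over the responses.

Let $f_1,f_2,\ldots$ be orthonormal and put $F=(f_1,\dots,f_J)'$. As in [7], the components have no parameters to estimate, so leaving out an observation does not change them. For a set $S_J\subseteq\mathbb R^J$ of permitted weights, the stacking predictor is therefore

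$$\widehat Y=\widehat\alpha'F,\qquad \widehat\alpha\in\arg\min_{\alpha\in S_J}\sum_{i=1}^n\big(Y_i-\alpha'F(x_i)\big)^2. \tag{1}$$

Any measurable choice of minimizer may be used. For a new response $Y(x)$, the gain from using the stack in place of $f_j$ is

$$
\begin{aligned}
\Delta_{J,n}&=\int\Big[E\big(Y(x)-f_j(x)\big)^2-E\big(Y(x)-\widehat Y(x)\big)^2\Big]dx\\
&=\|f_T-f_j\|^2-E\|f_T-\widehat Y\|^2,
\end{aligned}\tag{2}
$$

because the new error is independent of the data and adds $\sigma^2$ to both terms. The stacking theorem asserts that

$$\limsup_{J,n\to\infty}\Delta_{J,n}\ge0. \tag{3}$$

In [7] the limit has a third index $J^*$, the length of an auxiliary expansion of $f_T$. We omit it because $\Delta_{J,n}$ does not depend on it.

The statement in [7] does not specify the design or $S_J$, and (3) is false if they are arbitrary; see Section 4.1. For the design, we assume that there are positive numbers $v_n\to0$ such that

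$$v_n\sum_{i=1}^n g(x_i)\to\int g(x)\,dx\qquad\text{for all }g\text{ of the form }f_kf_l\text{ or }f_kf_T. \tag{4}$$

When $\Omega$ has finite volume, take $v_n=\operatorname{vol}(\Omega)/n$. Then (4) holds for almost every independent uniform design, by the strong law of large numbers. It also holds for every equidistributed design if the functions are bounded and continuous.

A condition of this kind is implicit in the first step of the proof in [7], namely $\widehat\alpha_k\to\langle f_k,f_T\rangle$. Even for a single constant component with an unconstrained weight, that step holds for all bounded continuous $f_T$ only if the design is equidistributed.

### 2.2 | The result and its proof

**Theorem 2.1.** *In the setting of Section 2.1, assume (4). Then, for every $J$ and every $a\in S_J$,*

$$\limsup_{n\to\infty}E\|f_T-\widehat Y\|^2\le\|f_T-a'F\|^2. \tag{5}$$

*In particular, $\liminf_n\Delta_{J,n}\ge0$ whenever $S_J$ contains the $j$th unit vector $e_j$. If this is so for all large $J$, then (3) holds.*

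*Remark 2.1.* Unconstrained, nonnegative, sum-to-one and convex weights all include $e_j$. Sets that exclude it are dealt with in Theorem 3.1.

*Remark 2.2.* Le and Clarke also assume that the $f_k$ are uniformly bounded, continuous and complete, and that $f_T$ has an expansion in a second such basis. Given (4), none of this is needed. The comparison also holds for each fixed $J$.

*Proof.* Let $\lambda_n$ be the least eigenvalue of $G_n=v_n\sum_iF(x_i)F(x_i)'$. By (4), $G_n\to I$, so $\lambda_n\to1$. For $n$ so large that $\lambda_n>0$, put

$$u=\widehat\alpha-a,\qquad b=\int(f_T-a'F)F\,dx,\qquad c=\frac{v_n}{\lambda_n}\sum_{i=1}^n\big(Y_i-a'F(x_i)\big)F(x_i).$$

By (4), $Ec\to b$. Also $E|c-Ec|^2=\sigma^2v_n\operatorname{tr}(G_n)/\lambda_n^2\to0$. Hence $E|c-b|^2\to0$, and $E|c|^2$ is bounded.

The sum of squares in (1) is no larger at $a+u$ than at $a$. Expanding it gives $u'G_nu\le2\lambda_nu'c$. Therefore

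$$|u|^2\le2u'c,\qquad\text{and so}\qquad|u|\le2|c|. \tag{6}$$

By orthonormality and the two parts of (6),

$$\|f_T-\widehat Y\|^2-\|f_T-a'F\|^2=|u|^2-2u'b\le2u'(c-b)\le4|c|\,|c-b|. \tag{7}$$

The expectation of the right side tends to zero by the Cauchy–Schwarz inequality, which proves (5). Taking $a=e_j$ and using (2) gives the remaining assertions. □

## 3 | COMPARING LIMITING ERRORS

### 3.1 | Other weights and other designs

Since $a$ is arbitrary in (5), the same proof determines the limiting error. Write

$$d_J=\inf_{a\in S_J}\|f_T-a'F\|$$

for the distance from the true function to the permitted stacks.

**Theorem 3.1.** *(limiting gain from stacking). In the setting of Section 2.1, fix $J$.*

1. *If (4) holds, then*
$$\lim_{n\to\infty}\Delta_{J,n}=\|f_T-f_j\|^2-d_J^2.$$

2. *Suppose instead that (4) holds with $p(x)\,dx$ in place of $dx$, where $0<m\le p\le M<\infty$. Then, with errors still measured in $L^2(dx)$,*
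$$\liminf_{n\to\infty}\Delta_{J,n}\ge\|f_T-f_j\|^2-\frac Mm\,d_J^2.$$

*Proof.* See Appendix A. □

*Remark 3.1.* Under (4), with $n\to\infty$ taken first, Clause 1 shows that (3) holds if and only if $\liminf_Jd_J\le\|f_T-f_j\|$. This includes every choice of weight sets to which the argument in [7] can apply. Indeed, $\widehat\alpha_k\to\langle f_k,f_T\rangle$ forces the vector of these inner products into the closure of $S_J$. Then $d_J$ is the distance from $f_T$ to the span of $f_1,\dots,f_J$, which is at most $\|f_T-f_j\|$ for $J\ge j$.

*Remark 3.2.* If the $f_k$ are complete and $S_J=\mathbb R^J$, then $d_J\to0$. Clause 2 then gives (3) for any design density bounded above and away from zero.

### 3.2 | Intuition behind the proof

The proof compares two balls. By the equality in (7), the changes $u$ in the weights that do not increase the true error form the ball $|u-b|\le|b|$. By (6), the changes that do not increase the observed error lie in the ball $|u-c|\le|c|$. Both balls have the origin on their boundary, and $c\to b$ in mean square. So every point of the second ball is close to the first, and it does not matter which point stacking selects.

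This is why the shape of $S_J$ plays no role. It is also why the proof works when the weights are not consistent. For example, take $\Omega=[0,1]$, $J=1$, $f_1=1$, $f_T=0$, $S_1=\{-1,1\}$ and standard normal errors. Then $\widehat\alpha$ takes each of its two values with probability $1/2$ for every $n$, and Theorem 2.1 still applies.

## 4 | EXAMPLES

Throughout this section, $\Omega=[0,1]$ and $\sigma>0$. We use the cosine basis $\phi_1=1$ and $\phi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k\ge2$. The functions in each example satisfy all the hypotheses listed in Remark 2.2.

### 4.1 | Arbitrary weights or designs

Let $f_k=\phi_k$, $j=2$ and $f_T=\phi_2$. If $S_J=\{0\}$, then $\Delta_{J,n}=-1$ for every design. So some condition on the weights is needed.

Now let $S_J=\mathbb R^J$, but put every design point at $1/2$. Since $\phi_2(1/2)=0$, the criterion in (1) does not involve $\alpha_2$. Its minimizer of least norm thus has $\widehat\alpha_2=0$, which gives $\Delta_{J,n}\le-1$ for all $J\ge2$ and all $n$. So some condition on the design is needed too.

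### 4.2 | Averaging over a random design

Suppose the $x_i$ are independent and uniform, and independent of the errors. Theorem 2.1 applies to almost every realized design. If $S_J$ is bounded, so is $\|f_T-\widehat Y\|$, and Fatou's lemma shows that (5) also holds after averaging over the design.

For unconstrained weights the averaged statement can fail. The cause is the known sensitivity of least squares to nearly singular designs; see Mourtada [9]. Let $w(x)=Ce^{-1/x}$ and $w(0)=0$, with $C$ chosen so that $\int_0^1w=1$. Set

$$T(x)=\int_0^xw(t)\,dt,\qquad f_k(x)=\sqrt{w(x)}\,\phi_k(T(x)).$$

The $f_k$ are continuous and uniformly bounded. By the substitution $t=T(x)$, they form an orthonormal basis.

Take $f_T=0$ and $S_J=\mathbb R^J$, and let $X$ be the matrix with entries $f_k(x_i)$. Almost surely $X\ne0$, and $X\widehat\alpha$ is the projection of the error vector onto the column space of $X$. Hence, given the design,

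$$\sigma^2\le E|X\widehat\alpha|^2\le\Big(\sum_{i,k}f_k(x_i)^2\Big)E|\widehat\alpha|^2.$$

With probability $\delta^n$, all the $x_i$ lie in $(0,\delta]$, and the double sum is then at most $2CnJe^{-1/\delta}$. Since $\|f_T-\widehat Y\|=|\widehat\alpha|$, the mean-squared error averaged over the design is at least

$$\frac{\sigma^2\delta^ne^{1/\delta}}{2CnJ}\qquad\text{for every }0<\delta<1.$$

Letting $\delta\to0$ shows that it is infinite for every $J$ and $n$. Thus, in the generality of [7], the expectation in (3) has to be read with the design held fixed.

## 5 | DISCUSSION

The stacking theorem rests on two facts: the stack fits the data at least as well as any permitted competitor, and a weighted average of independent errors has small variance. Inequality (7) joins them. Its right side does not involve $\widehat\alpha$, which removes the need for a consistency theorem, a second basis, a formula for the weights, or a separate argument for their moments.

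Like the original theorem, ours concerns fixed components, and it does not say how fast $J$ may grow with $n$. We make no claim about components with estimated parameters, or about the expansions and comparisons for kernel predictors in Section 3 of [7], which are separate results.

## APPENDIX A. PROOF OF THEOREM 3.1

1. Taking the infimum over $a$ in (5) gives $\limsup_nE\|f_T-\widehat Y\|^2\le d_J^2$. Conversely, $\|f_T-\widehat Y\|\ge d_J$ for every sample, because $\widehat\alpha\in S_J$. The claim follows from (2).

2. The functions $f_1,\dots,f_J$ are linearly independent in $L^2(p\,dx)$. So $F=A\widetilde F$, where $A$ is invertible and the entries of $\widetilde F$ are orthonormal in that space. Stacking $\widetilde F$ with weights in $A'S_J$ gives the same predictor $\widehat Y$, and the design condition passes to $\widetilde F$ by linearity. The proof of (5) used no special property of the measure $dx$, so it applies with $p\,dx$. Thus, for each $a\in S_J$,

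$$
\begin{aligned}
m\limsup_nE\|f_T-\widehat Y\|^2&\le\limsup_nE\int(f_T-\widehat Y)^2p\,dx\\
&\le\int(f_T-a'F)^2p\,dx\le M\|f_T-a'F\|^2.
\end{aligned}
$$

Take the infimum over $a$ and use (2). □
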